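# An Exponential Speedup from Nesterov's Momentum in Training Narrow Deep Linear ResNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum is credited with making deep networks trainable. Its guarantees for deep linear networks, however, only replace a condition number $\kappa$ by $\sqrt\kappa$, in regimes where gradient descent (GD) is already efficient. We show that the gain can be exponential in the depth $L$. We study Nesterov's accelerated gradient method (NAG) on deep linear ResNets whose width equals the data dimension, with Gaussian input and output layers, a near-zero initialization and generic data. With probability $1/2$, GD and NAG with any fixed momentum need $e^{\Omega(L)}$ iterations at all small learning rates. We prove that raising the momentum during a single window of iterations removes this barrier. Almost surely, for every large odd $L$, NAG then reaches loss $\varepsilon$ in $\mathrm{poly}(L)\log(1/\varepsilon)$ iterations. The learning rate is constant, and the window does not depend on the data. During the window, inertia carries all layers across a region where the gradient is exponentially small and reverses the sign of their determinants.

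**Keywords:** Deep linear ResNet; Minimal width; Nesterov's accelerated gradient method

## 1 Introduction

Heavy-ball momentum [2] and NAG [3] are standard tools for training neural networks. Sutskever et al. [4] reported that deep networks thought to be out of reach of first-order methods become trainable under a suitable momentum schedule. Their schedule starts at a moderate value, rises close to one, and is lowered at the end.

Theory has so far supported a weaker statement. Liu, Tao and Pan [1] proved that NAG trains deep linear networks and deep linear ResNets at the rate $(1-1/(2\sqrt\kappa))^t$ when the width is of order $\kappa^5$. At such widths, GD already converges in a number of iterations that does not depend on the depth [5, 6].

Depth is a real obstacle when the network is narrow. Shamir [9] proved that GD needs $e^{\Omega(L)}$ iterations to fit a negative target with a width-one network initialized near the identity. He suggested that other gradient-based algorithms might avoid this. Known remedies widen the network [5, 6] or make one layer very different from the others at initialization [11]. We ask whether momentum alone is enough.

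We work with the linear ResNet of [1, 6] at width $m=d$, where $d$ is the input and output dimension. No smaller width can represent the target. Our contributions are as follows.

1. We give a low–high–low momentum schedule under which NAG converges to the global minimum in time polynomial in $L$ (Theorem 1). The result holds in every dimension and for all large odd depths. The data need not be whitened, and the target need not be symmetric or close to the initialization.
2. We show that the high phase is necessary at small learning rates (Theorem 2). On an event of probability $1/2$, the same algorithm without that phase needs $e^{\Omega(L)}$ iterations. Polynomial time requires the momentum to come within $O(L^{-1/2})$ of one.

We know of no earlier result in which momentum turns an exponential dependence on depth into a polynomial one.

## 2 Related works

### 2.1 Momentum methods

Wang et al. [7] proved acceleration of heavy-ball momentum on wide linear networks with orthogonal initialization. Liu et al. [1] treated NAG with Gaussian initialization and with residual connections. Xu et al. [8] lowered the width for two layers by using a strongly unbalanced initialization. These analyses keep the weights near their initial values and gain a square root in $\kappa$.

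Momentum is also known to give polynomial gains near strict saddles [12] and on plateaus [13]. We use the energy function of [12].

### 2.2 Deep linear networks

Hardt and Ma [20] showed that near-identity layers can represent targets with positive determinant. Bartlett et al. [10] proved that, on whitened data, GD from the identity learns positive definite targets and fails on symmetric targets with a negative eigenvalue. Shamir's lower bound [9] rests on the near-conservation of the differences between layers, and so does our Theorem 2.

We borrow several tools.

- The description of the critical points goes back to Baldi and Hornik [18].
- Balancedness and the induced dynamics of the product are due to Arora et al. [14].
- The infinite-depth limit of those dynamics appears in Bah et al. [16] and was developed by Cohen et al. [17].
- Our last stage adapts the deficiency-margin argument of Arora et al. [15].
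- The high-momentum phase resembles motion under a strong constraining force [19], but here the error must be controlled polynomially in the number of layers.

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_1\ge\dots\ge\sigma_d$ for singular values, and $M^+$ for the pseudoinverse. For a tuple $u=(u^1,\dots,u^L)$ of $d\times d$ matrices, let $u^{j:i}=u^j\cdots u^i$ and
$$|u|=\Big(L\sum_l\|u^l\|_F^2\Big)^{1/2}\ \ge\ \sum_l\|u^l\|_F .$$
Inner products, adjoints and operator norms on tuples refer to $|\cdot|$. The corresponding gradient is $\operatorname{grad}=\nabla/L$.

Positive constants $C,c$, and those hidden in $O(\cdot)$ and $\asymp$, may depend on the instance $(d,X,Y,A,B,\Theta)$ defined below. In Section 4.1 and Appendix A they may also depend on $\beta$ and $p$. They never depend on $L$ or on time. The letter $a$ denotes an **absolute** constant, independent of all these quantities. Constants may change from line to line, and $L$ is taken sufficiently large.

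### 3.2 Problem Setup

Let $X,Y\in\mathbb R^{d\times d}$ be the feature and label matrices. We assume that $X$ is invertible and that $Y$ has distinct singular values $y_1>\dots>y_d>0$. Any number of samples with features of full rank reduces to square matrices [5, Appendix B], and the condition on $Y$ is generic.

The network is $x\mapsto B(I+W^L)\cdots(I+W^1)Ax$, with all matrices of size $d\times d$. As in [1, 6], the layers $A$ and $B$ have independent $\mathcal N(0,1)$ entries and are not trained. With $w^l=I+W^l$ and $\Phi(w)=w^{L:1}$, the loss is
$$\ell(w)=f(\Phi(w)),\qquad f(P)=\tfrac12\|BPAX-Y\|_F^2 .$$
NAG with learning rate $\eta$ and momentum parameters $\beta_t$ starts from $v_{-1}=v_0=w_0$ and iterates
$$w_t=v_t+\beta_t(v_t-v_{t-1}),\qquad v_{t+1}=w_t-\eta\nabla\ell(w_t).\tag{1}$$

We perturb the zero initialization of [1, 6] slightly. Let $\Theta$ be a random symmetric matrix with a density, independent of $A,B$ and of arbitrarily small scale. We allow any initialization with
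$$\|W_0^l-\Theta/L\|_F\le \eta/L\quad\text{for all } l.\tag{2}$$

Put $h=\eta L$, $g=\operatorname{grad}\ell$ and $u_t=v_t-v_{t-1}$, so that $u_{t+1}=\beta_tu_t-hg(w_t)$. The *energy* and the *imbalance* are
$$\mathcal E_t=\ell(v_t)+\frac{|u_t|^2}{2h},\qquad \Delta(w)=\sum_{l<L}\big\|w^l(w^l)^\top-(w^{l+1})^\top w^{l+1}\big\|_F .$$
A tuple is *balanced* if $\Delta=0$. By (2), $\Delta(w_0)\le Ch/L$.

For $S\subseteq[d]$, let $Y_S$ keep the terms of the singular value decomposition (SVD) of $Y$ indexed by $S$. Define $P_S=B^{-1}Y_S(AX)^{-1}$ and $\mathcal C=\{P_S:S\subseteq[d]\}$, and put
$$P^*=P_{[d]},\qquad P_\circ=P_{[d-1]},\qquad f_\circ=f(P_\circ)=y_d^2/2,\qquad r=\|\nabla f(P_\circ)\|_F .$$
The global minimizer $P^*$ has negative determinant with probability exactly $1/2$.

By the Eckart–Young theorem, $P_\circ$ is the unique minimizer of $f$ among singular matrices. Since $f$ strictly decreases along every segment that ends at $P^*$,
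$$\det P^*<0\quad\Longrightarrow\quad P_\circ\text{ is the unique minimizer of } f\text{ on }\{\det P\ge0\}.\tag{3}$$

## 4 Theoretical results

The difficult case is $\det P^*<0$. Our proof follows the three phases of the schedule.

1. With ordinary momentum, the product approaches $P_\circ$ and the layers stay almost balanced. The weights line up with a straight line along which one singular value of every layer passes through zero.
2. With momentum close to one, the small remaining potential energy becomes velocity. We show that the iterates follow the line across the flat region, with errors amplified only polynomially in $L$. For odd $L$, the loss on the far side is below $f_\circ$.
3. Once the loss is below $f_\circ$, the product cannot become singular again, and ordinary momentum converges linearly.

### 4.1 NAG with a momentum window

Fix $\beta\in[0,1)$ and a sufficiently large absolute integer $p\ge4$. The schedule is
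$$\eta=L^{-6p-1},\qquad t_1=L^{7p},\qquad t_2=t_1+\Big\lfloor (L-2)\sqrt{\tfrac{2t_1}{1-\beta}}\Big\rfloor,\qquad
\beta_t=\begin{cases}1-\eta,& t_1\le t<t_2,\\ \beta,&\text{otherwise.}\end{cases}\tag{4}$$
Thus $h=L^{-6p}$. We put $T=ht_1/(1-\beta)\asymp L^p$.

The first phase is governed by the operators
$$\mathcal A^L_P(E)=\frac1L\sum_{l=1}^L(PP^\top)^{\frac{L-l}L}E\,(P^\top P)^{\frac{l-1}L},\qquad \mathcal A_P(E)=\int_0^1(PP^\top)^{1-s}E\,(P^\top P)^s\,ds .$$

**Lemma 1.** *Almost surely, the solution of*
$$\dot P=-\mathcal A_P(\nabla f(P))\tag{5}$$
*with $P(0)=e^\Theta$ exists and is invertible for all time. It converges to $P^*$ if $\det P^*>0$, and to $P_\circ$ if $\det P^*<0$.*

Almost surely $P_\circ$ also has distinct singular values, because the relevant discriminant is a nonzero rational function of $(A,B)$. We fix an instance with both properties.

A *crossing line* is a map $s\mapsto\gamma(s)$ of the form
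$$\gamma^l(s)=O_l\operatorname{diag}(\alpha_1,\dots,\alpha_{d-1},s)\,O_{l-1}^\top,\qquad \alpha_i=\sigma_i(P_\circ)^{1/L},$$
where $O_0,\dots,O_L$ are orthogonal, $\Phi(\gamma(0))=P_\circ$ and $\det(O_LO_0^\top)=1$. When $\det P^*<0$, the loss along such a line is $f_\circ+rs^L+O(s^{2L})$. The first phase ends near one of them.

**Lemma 2.** *Let $\det P^*<0$. There are a crossing line $\gamma$ and $s_0>0$ such that $\mu:=s_0^L\asymp L^{-p}$ and*
$$|v_{t_1}-\gamma(s_0)|\le CL^{3/2}\mu,\qquad |u_{t_1}|\le Ch,\qquad \frac1{rs_0^{L-2}}=\Big(1-\frac2L\Big)T\,\big(1+O(L^{-2})\big).$$
*Moreover, $\ell(w_t)\le C$ for $t<t_1$.*

The last identity explains why the window can be fixed in advance. The crossing time depends on the instance only through $rs_0^{L-2}$, and the first phase drives this quantity to a known value.

**Lemma 3.** *Let $\det P^*<0$, let $L$ be odd, and put $t_3=t_2+L$. Then $\ell(w_t)\le C$ for $t_1\le t\le t_3$, and*
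$$\mathcal E_{t_3}\le f_\circ-cL^{-p},\qquad \Delta(v_{t_3})+|u_{t_3}|\le L^{-2},\qquad \sigma_d(v^1_{t_3})\ge\tfrac12 .$$

**Lemma 4.** *Suppose that $\mathcal E_n\le f_\circ-\mu'$ with $\mu'\ge L^{-2p}$, that $\Delta(v_n)+|u_n|\le L^{-2}$, and that $\sigma_d(v_n^1)\ge\frac12$. Then for $t\ge n$, as long as the momentum equals $\beta$,*
$$\mathcal E_{t+1}\le(1-ch\mu'^2)\,\mathcal E_t,\qquad \ell(w_t)\le C\mathcal E_t,\qquad \sigma_d(v^1_{t+1})\ge\tfrac34 .$$

These lemmas give the main result.

**Theorem 1.** *There is an absolute constant $p$ with the following property. Let $d\ge1$, let $X,Y$ be as in Section 3.2, and let $\beta\in[0,1)$. Almost surely over $(A,B,\Theta)$, there exist $C,c,L_0>0$ such that, for every odd $L\ge L_0$, NAG with initialization (2) and schedule (4) satisfies*
$$\ell(w_t)\le C\exp\big(-c\,t/L^{8p}\big)\qquad\text{for all } t\ge0 .$$

**Remarks.** The exponent $p$ does not depend on the dimension or on the data. We have not optimized it, and we do not quantify how $C,c,L_0$ depend on the instance. When $\det P^*<0$, every layer changes the sign of its determinant, so the trajectory cannot be described by linearizing at initialization.

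The restriction to odd depth cannot be dropped from this statement. For $d=1$, equal layers remain equal under every schedule, and an even number of them has a nonnegative product.

The matrix $\Theta$ only serves to avoid a null set in Lemma 1. For $d=1$ that set is empty. The theorem then also holds for $\Theta=0$ and $A=B=1$, which covers Shamir's objective $\frac12(\prod_lw^l+1)^2$ started from the identity.

### 4.2 NAG without the window

The lower bound rests on a Łojasiewicz-type inequality with explicit dependence on the depth. For fixed $K$, let
$$\mathcal B_K=\Big\{w:\sum_l(\|w^l\|-1)_+\le K\Big\}.$$

**Lemma 5.** *For $w\in\mathcal B_K$ we have $\operatorname{dist}(\ell(w),f(\mathcal C))\le C\big(|g(w)|+L|g(w)|^2\big)$.*

**Theorem 2.** *Let $A,B$ be invertible with $\det P^*<0$, and let $\Theta$ be any symmetric matrix. There exist $C,c>0$ such that the following holds whenever $C/\sqrt L\le\vartheta\le1$. If $0<\eta\le c\vartheta^2/L$ and $0\le\beta_t\le1-\vartheta$ for all $t$, then NAG with initialization (2) satisfies*
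$$\ell(w_t)\ge y_d^2/2\qquad\text{for all } t\le e^{c\vartheta L}.$$

**Table 1.** Results for deep linear ResNets with input and output dimension $d$. Logarithms and the dependence on the target are omitted from the widths. The two lower bounds concern $\det P^*<0$.

| Method | Width $m$ | Momentum | Behavior |
|---|---|---|---|
| GD [6] | $\Omega(d^2\kappa^2)$ | $0$ | rate $(1-\Omega(1/\kappa))^t$ |
| NAG [1] | $\Omega(d^2\kappa^5)$ | constant | rate $(1-\Omega(1/\sqrt\kappa))^t$ |
| GD [9] | $m=d=1$ | $0$ | needs $e^{\Omega(L)}$ iterations |
| Theorem 2 | $d$ | at most $1-\vartheta$ | needs $e^{\Omega(\vartheta L)}$ iterations |
| Theorem 1 (odd $L$) | $d$ | schedule (4) | $\mathrm{poly}(L)\log(1/\varepsilon)$ iterations suffice |

**Remarks.** Take $\vartheta=1-\beta$ and the learning rate in (4). Theorems 1 and 2 then compare two runs that differ only in the momentum used during the window. Theorem 2 also covers GD with $\eta\le c/L$. It says nothing about larger or adaptive learning rates.

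## 5 Conclusion and future work

On linear ResNets of minimal width and odd depth, one window of high momentum reduces the training time from exponential to polynomial in the depth. This gives a setting in which a schedule of the shape used in [4] decides whether training is efficient at all.

Three questions remain open. Can independent layer initializations, together with repeated windows, handle even depth? Does the result hold at learning rates of order $1/L$? Can momentum help nonlinear ResNets past similar orientation barriers?

## Appendix A. NAG with a momentum window

The proofs use Lemmas 6–8, which are stated and proved in Appendix C.

### A.1 Proof of Lemma 1

Fix invertible $A,B$ and consider (5) from any $P(0)$ with positive determinant. Here $t$ denotes continuous time. In Steps 1–3, constants may depend on the trajectory and $t$ is large.

**Step 1: convergence to some $P_S$.** In the singular bases of $P$, the operator $\mathcal A_P$ multiplies entry $(i,j)$ by
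$$\int_0^1\sigma_i^{2-2s}\sigma_j^{2s}\,ds\ \ge\ \frac{\max(\sigma_i,\sigma_j)^2}{1+2|\log(\sigma_i/\sigma_j)|}.$$
Hence
$$\|E\|_P^2:=\langle E,\mathcal A_P(E)\rangle\ge\frac{\|EP^\top\|_F^2+\|P^\top E\|_F^2}{2+4\log(\sigma_1/\sigma_d)}.\tag{6}$$
Since $f$ decreases, $P$ is bounded. The diagonal multipliers are $\sigma_i^2$, so $|\dot\sigma_i|\le C\sigma_i^2$ almost everywhere. Thus $\sigma_d\ge c/t$ and the solution is global.

Let $\varrho=\operatorname{dist}(P,\mathcal C)$. By (6) and Lemma 6(a), $-\dot f\ge c\varrho^2/\log t$. So $\liminf\varrho=0$, and $f$ decreases to some $f_\infty\in f(\mathcal C)$.

For large $t$ we have $\phi:=f-f_\infty=\operatorname{dist}(f,f(\mathcal C))\le C\varrho$. Therefore $\dot\phi\le-c\phi^2/\log t$, which gives $\phi\le C\log t/t$. Integration by parts yields
$$\int_t^\infty\varrho^2\le C\log^2t/t .$$
As $\varrho$ is Lipschitz in time, $\varrho(t)^3\le C\int_t^\infty\varrho^2$. Hence $\varrho\le t^{-0.3}$, and $P$ converges to some $P_S$. Assume from now on that $k=d-|S|\ge1$.

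**Step 2: rates in local coordinates.** Use the coordinates $(x,Z)$ of Lemma 6(b). Differentiating them gives
$$U^\top dP\,V=dZ+\Gamma(x,Z)\,dx,\qquad \Gamma(x,Z)\,dx=U^\top dU\,Z+Z\,dV^\top V .$$
The map $\Gamma$ is linear in $Z$ and vanishes at $x=0$.

The kernel of $Dx$ is $\{UEV^\top:E\in\mathbb R^{k\times k}\}$. The operator $\mathcal A_P$ acts on this kernel as $\mathcal A_Z$ and preserves its orthogonal complement. With $\pi=f_x-\Gamma^\top f_Z$, we have $\nabla f=Dx^\top\pi+Uf_ZV^\top$. So (5) becomes
$$\dot x=-M\pi,\qquad \dot Z=-\mathcal A_Z(f_Z)-\Gamma(x,Z)\dot x,\qquad M=Dx\,\mathcal A_P\,Dx^\top .\tag{7}$$
Here
$$\pi=Hx+O(\|x\|^2+\|Z\|),\qquad f_Z=R+O(\|x\|+\|Z\|),\qquad \frac c{\log t}I\preceq M\preceq CI .$$

From $|\dot\sigma_i|\le C\sigma_i^2$ and $Z\to0$ we get $\|Z(t)\|\le C\int_t^\infty\|Z\|^2\le C\log^2t/t$. Put $q=x^\top Hx$. Using $\|x\|\le Ct^{-0.3}$ and Young's inequality,
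$$\dot q\le-c\|x\|^2/\log t+t^{-1.9}.\tag{8}$$

Let $\hat q=t^{1.8}q$. By (8), $\dot{\hat q}\le-c|\hat q|/\log t$ whenever $|\hat q|\ge1$. So eventually $\hat q\le1$. If $\hat q\le-1$ at some large time, this persists and $q$ decreases from then on, contradicting $q\to0$. Hence $|q|\le t^{-1.8}$.

Integrating (8) now gives $\int_t^{t+1}\|x\|^2\le Ct^{-1.8}\log t$. We also have $\|\dot x\|\le C(\|x\|+\|Z\|)$ and $\|x(t)\|\le\int_t^{t+1}(\|x\|+\|\dot x\|)$. Therefore
$$\|x\|+\|\dot x\|+\|Z\|\le t^{-0.8}.\tag{9}$$

**Step 3: the limit of $tZ$.** Put $\zeta=tZ$, $\tau=\log t$ and $\Psi(\zeta)=\langle R,\zeta\rangle-\log|\det\zeta|$. The singular values of $\zeta$ lie in $[c,C\tau^2]$, so $\nabla\Psi=R-\zeta^{-\top}$ is bounded. Since $\mathcal A_\zeta(\zeta^{-\top})=\zeta$, equations (7) and (9) give
$$\frac{d\zeta}{d\tau}=-\mathcal A_\zeta(\nabla\Psi)+O(e^{-\tau/2}),\qquad \frac{d\Psi}{d\tau}=-\|\nabla\Psi\|_\zeta^2+O(e^{-\tau/2}).$$

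We have $0\le t\phi=\langle R,\zeta\rangle+o(1)$, so $\Psi\ge-C\log\tau$. Thus $\|\nabla\Psi\|_\zeta\to0$ along a sequence of times. By (6), $\|\nabla\Psi\|_\zeta\ge\|R\|_\zeta-\sqrt k$ tends to infinity with $\|\zeta\|$. Along that sequence, $\zeta$ therefore converges to the only critical point $\zeta_*=R^{-\top}$.

It follows that $\Psi$ converges and that $\int^\infty\|\nabla\Psi\|_\zeta^2\,d\tau<\infty$. Each crossing of a fixed small annulus around $\zeta_*$ contributes at least a fixed positive amount to this integral. So there are finitely many crossings, and $\zeta\to\zeta_*$.

**Step 4: the other limits attract a null set.** Let $H'=\nabla^2\Psi(\zeta_*)$, so that $\langle E,H'E\rangle=\operatorname{tr}((\zeta_*^{-1}E)^2)$. This form is nondegenerate, and it is indefinite when $k\ge2$. Define
$$Q(x,\zeta)=x^\top Hx+\langle\zeta,H'\zeta\rangle .$$
By Lemma 6(b), $Q$ has a negative direction unless $S=[d-1]$.

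Fix a small $\epsilon>0$ and a large integer $n$. Consider the trajectories that converge to $P_S$ and satisfy $\|x\|\le t^{-0.8}$ and $\|\zeta-\zeta_*\|\le\epsilon$ for all $t\ge n$. On this region, $M$ has derivatives in $(x,\zeta)$ that are bounded uniformly in $t$. This follows from
$$(PP^\top)^s=(P_1P_1^\top)^s+t^{-2s}U(\zeta\zeta^\top)^sU^\top\qquad(s>0)$$
and its analogue for $P^\top P$. By (7), the difference $(\delta x,\delta\zeta)$ of two such trajectories satisfies
$$\begin{aligned}\delta\dot x&=-MH\,\delta x+O(t^{-0.8})(\|\delta x\|+\|\delta\zeta\|),\\ \delta\dot\zeta&=-t^{-1}\mathcal A_{\zeta_*}(H'\delta\zeta)+O(\epsilon t^{-1}+t^{-1.6})\|\delta\zeta\|+O(t^{-0.8})\|\delta x\| ,\end{aligned}$$
with constants that do not depend on the trajectories. For distinct trajectories this gives
$$\frac d{dt}Q(\delta x,\delta\zeta)\le-\frac{c\|\delta x\|^2}{\log t}-\frac{c\|\delta\zeta\|^2}t+Ct^{-0.8}\|\delta x\|(\|\delta x\|+\|\delta\zeta\|)<0 .$$

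The difference tends to zero, so $Q(\delta x,\delta\zeta)>0$ at time $n$. If $S\ne[d-1]$, each line in a fixed negative direction of $Q$ therefore contains at most one of these positions at time $n$. By Fubini's theorem they form a null set. The time-$n$ map is a diffeomorphism onto its image, so their initial points also form a null set. By Steps 2 and 3, the union over $n$ covers every trajectory that converges to $P_S$.

Hence almost every trajectory converges to $P^*$ or to $P_\circ$. The first case requires $\det P^*>0$. In the second case $0<tz\to1/R$, so $R>0$, and $\det P^*<0$ by Lemma 6(c).

**Step 5: the random initialization.** Let $O$ be Haar distributed on $SO(d)$ and independent of everything else. If $P(t)$ solves (5) for the input layer $OA$, then $P(t)O$ solves it for $A$. The matrix $OA$ has the law of $A$. By the polar decomposition, $e^\Theta O$ has a density, and it is independent of $(A,B)$. It therefore avoids the null set almost surely. ∎

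### A.2 Proof of Lemma 2

**Step 1: comparison with the flow.** This step holds for either sign of $\det P^*$. Put $\hat h=h/(1-\beta)$, $\hat v_t=v_t+\frac\beta{1-\beta}u_t$ and $P_t=\Phi(\hat v_t)$. For $t<t_1$ we have $\hat v_{t+1}=\hat v_t-\hat hg(w_t)$.

As long as $\sigma_d(v_t^1)\ge\frac12$, Lemma 8 shows that $\mathcal E_t$ decreases, $\ell(w_t)\le C$, $|u_t|\le Ch$ and $\Delta(v_t)\le Ch/L$. Lemma 7 then provides a balanced $\bar v_t$ within $O(h)$ of $v_t$, $w_t$ and $\hat v_t$. With $\bar P_t=\Phi(\bar v_t)=P_t+O(h)$,
$$P_{t+1}=P_t-\hat h\,\mathcal A^L_{\bar P_t}(\nabla f(\bar P_t))+O(h^2).\tag{10}$$
Since $\sigma_d(v_t^1)=\sigma_d(\bar P_t)^{1/L}$, the condition $\sigma_d(v^1_t)\ge\frac12$ propagates as long as $\sigma_d(P_t)\ge L^{-2p}$.

We have $P_0=e^\Theta+O(1/L)$, and $\mathcal A^L=\mathcal A+O(1/L)$ on compact sets of invertible matrices. By Gronwall's inequality, $P_t=P(\hat ht)+O(1/L)$ on each bounded range of $\hat ht$.

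**Step 2: the approach to $P_\circ$.** Let $\det P^*<0$, and use the coordinates $(x,z)$ of Lemma 6(c) on a small neighborhood $\mathcal U$ of $P_\circ$. By (3), $\mathcal U$ contains $\{\det P\ge0,\ f\le f_\circ+2\epsilon\}$ for some $\epsilon>0$. By Lemma 1 and Step 1, there is $t_0=O(1/h)$ with $\mathcal E_{t_0}\le f_\circ+\epsilon$ and $z_{t_0}\asymp1$.

While $z_t\ge L^{-2p}$, monotonicity of the energy keeps the next iterate in $\mathcal U$. In this range $h\le z_t^3$ and $z_t^{-2/L}\le2$. As in (7), now with $\Gamma=0$, equation (10) gives
$$z_{t+1}=z_t-\hat hz_t^{2-2/L}f_z+O(h^2),\qquad x_{t+1}=x_t-\hat hM_tf_x+O(h^2).$$
Here $\frac cLI\preceq M_t\preceq CI$, because the $(i,j)$ multiplier of $\mathcal A^L$ is at least $\max(\sigma_i,\sigma_j)^{2-2/L}/L$. The first equation yields
$$z_{t+1}^{-(1-2/L)}-z_t^{-(1-2/L)}=\Big(1-\frac2L\Big)\hat h\,\big(r+O(\|x_t\|+z_t)\big).\tag{11}$$
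For small $\mathcal U$, it follows that $z_t\asymp1/(1+\tau)$, where $\tau=\hat h(t-t_0)$. In particular, $z_t\ge L^{-2p}$ holds up to $t_1$.

Let $q(x)=f(x,0)-f_\circ$. Since $H\succ0$, we have $q\asymp\|x\|^2\asymp\|\nabla q\|^2$. Also $f_x=\nabla q+O(z)$. Young's inequality in the norm defined by $M_t$ gives
$$q(x_{t+1})\le(1-c\hat h/L)\,q(x_t)+C\hat hz_t^2 .$$
Hence $q(x_t)\le Ce^{-c\tau/L}+CL/(1+\tau)^2$, and so $\|x_t\|\le CL/(1+\tau)$.

Set $\mu=z_{t_1}$ and $s_0=\mu^{1/L}$. Summing (11),
$$s_0^{-(L-2)}=(1-2/L)\,rT+O(L\log T).$$
Since $p\ge4$, this is the stated identity.

**Step 3: the line.** The matrix $\bar P_{t_1}$ has positive determinant and lies within $CL\mu$ of $P_\circ$. The singular values of $P_\circ$ are distinct. So, with a suitable choice of signs, the singular frames of the two matrices also differ by at most $CL\mu$.

Write $\bar v_{t_1}$ as in Lemma 7(c). Replace $O_0,O_L$ by the frames of $P_\circ$, and replace the diagonal factor by $\operatorname{diag}(\alpha_1,\dots,\alpha_{d-1},s_0)$. The two outer layers change by $O(L\mu)$ and the others by $O(\mu)$. The result is a point $\gamma(s_0)$ of a crossing line, at distance $O(L^{3/2}\mu)$ from $v_{t_1}$. ∎

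### A.3 Proof of Lemma 3

Put $\delta=\sqrt h\asymp\mu^3$, and measure time by $\tau=\delta(t-t_1)$. The window ends at $\tau_2=(L-2)\sqrt{2T}-O(\delta)$. The matrix $\Phi(\gamma(s))$ has coordinates $x=0$, $z=s^L$, and $e=\gamma'/L$ is a constant unit vector.

**Step 1: the reference motion.** Let $s(\tau)$ solve
$$L\ddot s=-rs^{L-1},\qquad s(0)=s_0,\qquad \dot s(0)=0 .$$
Since $L$ is odd, $s$ decreases. Put $\nu=L\dot s$, $\nu_0=\sqrt{r\mu}$ and $q=s/s_0$. Conservation of energy and Lemma 2 give
$$\nu^2=2\nu_0^2(1-q^L),\qquad d\tau=-\frac{\tau_*\,dq}{\sqrt{1-q^L}},\qquad \tau_*=\frac{Ls_0}{\sqrt2\,\nu_0}=(L-1+o(1))\sqrt{T/2}.$$
The time needed to reach $q=-1$ is $\tau_*I$, where
$$I=\int_0^1\big[(1-q^L)^{-1/2}+(1+q^L)^{-1/2}\big]dq\in[2,\,2+a/L].$$
The lower bound follows from convexity, and the upper bound from the substitution $y=q^L$. Thus $0<\tau_*I-\tau_2\le C\tau_*/L$. Since $|\dot q|\le\sqrt2/\tau_*$, we get $-1\le q(\tau_2)\le-1+C/L$. Therefore
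$$|s|\le s_0\ \text{ and }\ |\nu|\le2\nu_0\ \text{ on }[0,\tau_2],\qquad s(\tau_2)^L\le-c\mu .\tag{12}$$

Let $\omega=1/(L(1-s^2))$. Since $L(1-s_0)\to\infty$, we have $1/L\le\omega\le1$. Changing variables to $q$ and splitting the range at $|q|=1-1/L$ gives
$$\int_0^{\tau_2}\nu_0\omega\,d\tau\le a\log L,\qquad \int_0^{\tau_2}|s|^{\frac{L-1}2}\,d\tau\le CL\int_{-1}^1\frac{|q|^{(L-1)/2}}{\sqrt{1-q^L}}\,dq\le C.\tag{13}$$

**Step 2: a direction field that keeps $x$ fixed.** Let $J=D(x\circ\Phi)$, and let $G=e-J^+Je$ be the projection of $e$ onto $\ker J$. For $d=1$ there is no coordinate $x$, and $G=e$.

We claim that there is an absolute $a_0\ge1$ such that, in the tube of points $w=\gamma(s)+\xi$ with $|s|\le s_0$ and $|\xi|\le L^{-a_0}$,
$$\|DG\|\le a\omega,\qquad |G-e|\le a\omega|\xi|,\qquad |DG[G]|\le a\omega^2|\xi| .\tag{14}$$

Rotate layer $l$ by $O_l$ and $O_{l-1}$, and write $\alpha_d=s$. On the line, $J=\Xi(s^L)J_0(s)$, where $\Xi$ is analytic and invertible near $0$, and
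$$(J_0\xi)_{ij}=\sum_l\alpha_i^{L-l}\alpha_j^{l-1}\xi^l_{ij},\qquad (i,j)\ne(d,d).$$
The rows of $J_0$ have disjoint supports, and each has a coefficient of size at least $c$. So $JJ^*\succeq(c/L)I$ on the line, and hence also for $|\xi|\le1/L$. In that region the first three derivatives of $G$ are at most $L^a$.

On the line we have $Je=0$. So $G=e$ and $DG=N:=-J^+J'/L$ there, where a prime denotes $d/ds$. The difference $J^+J'-J_0^+J_0'$ contains the factor $\frac d{ds}\Xi(s^L)$. This difference and its derivative are at most $L^a\mu\le1$ when $p$ is large.

The operator $J_0^+J_0'$ is block diagonal. Up to a reordering of coordinates, its nonzero blocks are $nn'^\top/\|n\|^2$, where $n=((s/\alpha_i)^j)_{j=0}^{L-1}$ and $i<d$. Put $\theta=s^2/\alpha_i^2$. Since $\alpha_i=1+O(1/L)$, we have $1-\theta\ge(1-s^2)/2$ and $\theta^L\le\frac12$. Summing the series,
$$\|n\|^2\ge\frac1{2(1-\theta)},\qquad \|n'\|^2\le\frac a{(1-\theta)^3},\qquad \|n''\|^2\le\frac a{(1-\theta)^5}.$$
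A block has norm $\|n'\|/\|n\|$, and its derivative has norm at most $3\|n'\|^2/\|n\|^2+\|n''\|/\|n\|$. Hence $\|N\|\le a\omega$ and $\|N'\|\le aL\omega^2$.

Since $G$ is constant along the line, Taylor's formula gives
$$DG(w)=N+O(L^a|\xi|),\qquad DG(w)[e]=N'\xi/L+O(L^a|\xi|^2).$$
Together with $DG[G]=DG[e]+DG[G-e]$, this proves (14).

**Step 3: the force along the line.** Let $x_*(z)$ be the local minimizer of $f(\cdot,z)$, and write
$$f=f_\circ+\chi(z)+\Pi(x,z),\qquad \chi(z)=f(x_*(z),z)-f_\circ=rz+O(z^2).$$
Then $\Pi\asymp\|x-x_*(z)\|^2$ and $|\Pi_z|\le C\sqrt\Pi$. We regard $z$ and $\Pi$ as functions of $w$. Thus $g=\operatorname{grad}\Pi+F$, where $F=\chi'(z)\operatorname{grad}z$.

By Lemma 6(c), $z$ equals $\prod_l\det w^l$ times an analytic function of $\Phi(w)$. In the tube,
$$|\det w^l|\le\max(|s|,\tfrac12)\,\exp\big(C/L+C\|\xi^l\|_F\big).$$
So $z$ and its first two derivatives are at most $C(s^{L-1}+2^{-L})\le C\mu$ in norm.

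On the line, $\operatorname{grad}z=s^{L-1}e$, while $\dot\nu=-rs^{L-1}$. Using (14) and $JG=0$, we obtain a constant $C_1$ such that
$$|F+\dot\nu G|\le C\mu^2+C_1(s^{L-1}+2^{-L})|\xi|,\qquad |\langle\operatorname{grad}\Pi,G\rangle|\le C\mu\sqrt\Pi .\tag{15}$$

**Step 4: a relative energy.** Define $\lambda>0$ by $\lambda^2=\nu_0^2\omega^2+C_1(s^{L-1}+2^{-L})$. For a position $w$ and a velocity $\dot w$ at time $\tau$, put
$$\xi=w-\gamma(s(\tau)),\qquad \varphi=\dot w-\nu G(w),\qquad \mathcal N=|\varphi|^2+2\Pi(w)+\lambda^2|\xi|^2 .$$
Along the equation $\ddot w=-g(w)$ we have $\dot\xi=\varphi+\nu(G-e)$. The terms $\langle\operatorname{grad}\Pi,\varphi\rangle$ cancel in the derivative of $|\varphi|^2+2\Pi$, which leaves
$$\frac d{d\tau}\big(|\varphi|^2+2\Pi\big)=-2\big\langle\varphi,\;F+\dot\nu G+\nu DG[\varphi]+\nu^2DG[G]\big\rangle+2\nu\langle\operatorname{grad}\Pi,G\rangle .$$
By (12), (14) and (15), in the tube,
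$$\dot{\mathcal N}\le\big(a\lambda+2|\dot\lambda|/\lambda\big)\mathcal N+C\mu^{3/2}\sqrt{\mathcal N}.$$
Since $\lambda\ge\nu_0/L$, Young's inequality gives
$$\dot{\mathcal N}\le\Lambda\mathcal N+CL\mu^{5/2},\qquad \Lambda=a\lambda+2|\dot\lambda|/\lambda .\tag{16}$$
The function $\lambda$ increases with $|s|$ and lies in $[\nu_0/L,\,C\nu_0]$. So $\log\lambda$ has total variation at most $2\log(CL)$. With (13), this gives the key estimate
$$\int_0^{\tau_2}\Lambda\,d\tau\le a\log L .\tag{17}$$

**Step 5: the iterates.** Let $\mathcal N_t$ be the value of $\mathcal N$ at position $v_t$ and velocity $\dot v_t:=u_t/\delta$. Lemma 2 gives $\mathcal N_{t_1}\le CL^3\mu^2$.

In the window, $1-\beta_t\le\delta^2$. So as long as $|\xi|\le\frac12L^{-a_0}$ and $|\dot v_t|\le1$,
$$(v_{t+1},\dot v_{t+1})=(v_t,\dot v_t)+\delta\,(\dot v_t,-g(v_t))+O(\delta^2).$$
In the tube, and for bounded velocities, the first two derivatives of $\mathcal N$ in $(\tau,w,\dot w)$ are at most $L^a$. Thus (16) yields
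$$\mathcal N_{t+1}\le(1+\delta\Lambda)\mathcal N_t+CL\delta\mu^{5/2}+L^a\delta^2 .$$

The function $\Lambda$ is $L^a$-Lipschitz and $\tau_2\le CL\mu^{-1/2}$. For large $p$, the Riemann sums of $\Lambda$ therefore exceed (17) by at most $1$. The discrete Gronwall inequality gives
$$\mathcal N_t\le L^a\mu^2,\qquad\text{and hence}\qquad |\xi|+|\dot v_t|\le L^a\sqrt\mu .$$
The exponent $a$ does not depend on $p$, whereas $\mu\asymp L^{-p}$. We now fix an absolute $p$ so large that $L^a\sqrt\mu\le L^{-a_0-4}$. This closes the induction, and the bounds hold up to $t_2$.

**Step 6: leaving the window.** By (12) and Step 3, $z(v_{t_2})=s(\tau_2)^L+O(\mu|\xi|)\le-c\mu$. Also $\Pi\le L^a\mu^2=o(\mu)$. Hence $\ell(v_{t_2})\le f_\circ-c\mu$.

The line is balanced, so $\Delta(v_{t_2})\le C|\xi|\le L^{-3}$. Furthermore $|u_{t_2}|\le\delta$ and $\sigma_d(v^1_{t_2})\ge0.9$. Lemma 8 therefore applies from time $t_2$.

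During the next $L$ steps, $|u_{t+1}|\le\beta|u_t|+Ch$. The total displacement is $O(\delta+Lh)=o(\mu)$, and $|u_{t_3}|\le Ch$. All claims follow. ∎

### A.4 Proof of Lemma 4

Apply Lemma 8 inductively from time $n$. Let $w\in\mathcal B_K$ satisfy $\ell(w)\le f_\circ-\mu'$. Weyl's inequality gives $\sigma_i(B\Phi(w)AX)\ge y_i-\sqrt{2\ell(w)}$. This is at least $\mu'/y_d$ for $i=d$, and at least $y_{d-1}-y_d$ for $i<d$. Hence
$$\prod_l\sigma_d(w^l)\ge\frac{|\det\Phi(w)|}{\prod_l\|w^l\|^{d-1}}\ge c\mu' .\tag{18}$$

If $\sigma_d(v^1_{t+1})<\frac34$, Lemma 7(a) would make this product at most $0.8^L$ at $w=v_{t+1}$. That contradicts (18), so the induction continues.

The partial gradients are $\partial_l\ell=(w^{L:l+1})^\top\nabla f\,(w^{l-1:1})^\top$. By (18) and the strong convexity of $f$, we get $|g(v_t)|^2\ge c\mu'^2\ell(v_t)$. Thus, with $b_t$ as in Lemma 8,
$$b_t^2\ge c\big(|g(v_t)|^2+|u_t|^2/h^2\big)\ge c\mu'^2\mathcal E_t ,$$
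which gives the contraction. Finally, $\sqrt\ell$ is Lipschitz on $\mathcal B_K$, so $\ell(w_t)\le C\mathcal E_t$. ∎

### A.5 Proof of Theorem 1

Suppose that $\det P^*<0$. Lemmas 2 and 3 bound the loss by $C$ up to time $t_3\le L^{8p}$. From $t_3$ on, Lemma 4 applies with $\mu'=cL^{-p}$ and gives the contraction factor $1-cL^{-8p}$.

Suppose that $\det P^*>0$. By Lemma 1 and Step 1 of A.2, we have $\mathcal E_n\le f_\circ/2$ at some $n=O(1/h)$. Lemma 4 then gives $\mathcal E_{t_1}\le Ce^{-cT}$ and $\sigma_d(v^1_{t_1})\ge\frac34$. Lemma 8 gives $\Delta(v_{t_1})\le Ch/L$.

In the window, inequality (19) below gives $\mathcal E_{t+1}\le(1+Ch)\mathcal E_t$ while the iterates remain within distance $1$ of $v_{t_1}$. Since $h(t_2-t_1)\le1$, the energy stays below $Ce^{-cT}$. The window has polynomial length, so the total displacement is exponentially small. Lemma 4 therefore applies again from $t_2$, with $\mu'=f_\circ/2$. ∎

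## Appendix B. NAG without the window

### B.1 Proof of Lemma 5

Let $P=\Phi(w)$, and note that $|g|^2=\frac1L\sum_l\|\partial_l\ell\|_F^2$. We have $\nabla f\,P^\top=\partial_L\ell\,(w^L)^\top$ and $P^\top\nabla f=(w^1)^\top\partial_1\ell$. By Lemma 6(a), $P=P_S+E$ for some $S$, with $\|E\|_F\le C\sqrt L\,|g|$.

Now $P-PP_S^+P=E-EP_S^+P_S-P_SP_S^+E-EP_S^+E$. The second and third terms are orthogonal to $\nabla f(P_S)$, again by Lemma 6(a). Therefore
$$f(P)-f(P_S)=\langle\nabla f(P),\,P-PP_S^+P\rangle+O(\|E\|_F^2).$$
For every $l$, this inner product equals $\langle\partial_l\ell,\;w^l-w^{l:1}P_S^+w^{L:l}\rangle$. Choosing $l$ with $\|\partial_l\ell\|_F\le|g|$ bounds it by $C|g|$. ∎

### B.2 Proof of Theorem 2

Let $1\le n\le e^{c\vartheta L}$, and assume inductively that $\sigma_d(v_t^1)\ge\frac12$ for $t<n$. By Lemmas 8 and 5, for these $t$,
$$\mathcal E_t-\mathcal E_{t+1}\ge\vartheta hb_t^2/4,\qquad \operatorname{dist}(\mathcal E_t,f(\mathcal C))\le C(b_t+Lb_t^2).$$

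Partition $[0,\mathcal E_0]$ according to the distance from $f(\mathcal C)$. One class has distance at most $1/n$. The others have distance in $(\epsilon_j,2\epsilon_j]$, where $\epsilon_j=2^j/n\le C$ and $j\ge0$. Each class consists of at most $2^{d+1}$ intervals.

The times that $\mathcal E_t$ spends in one interval $\mathcal I$ are consecutive. The last of them contributes $hb_t\le C$ to $\sum hb_t$. The others satisfy $\sum hb_t^2\le4\operatorname{length}(\mathcal I)/\vartheta$, and we bound their contribution as follows.

- In the first class, Cauchy–Schwarz gives $\sum hb_t\le C\sqrt{h/\vartheta}\le C$.
- In class $j$, we have $1/b_t\le C(1/\epsilon_j+\sqrt{L/\epsilon_j})$. So $\sum hb_t\le C(1+\sqrt{L\epsilon_j})/\vartheta$.

Summing over the classes, and choosing the constants in the theorem suitably,
$$|v_n-v_0|\le\sum_{t<n}hb_t\le\frac C\vartheta\big(\log(n+1)+\sqrt L\big)\le\frac L{10}.$$
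So some layer has moved by at most $1/10$, and its least singular value is at least $0.8$. By Lemmas 7(a) and 8, every layer of $v_n$ has least singular value at least $\frac34$. This continues the induction.

Since $|u_t|\le C\sqrt h$, no layer of $v_t$ or $w_t$ changes the sign of its determinant. Thus $\det\Phi(w_t)>0$ for $t\le e^{c\vartheta L}$, and (3) completes the proof. ∎

## Appendix C. Supporting Lemmas

The set $\mathcal B_K$ is convex, and its unit neighborhood in $|\cdot|$ lies in $\mathcal B_{K+1}$. On $\mathcal B_K$, any product of the norms of distinct layers is at most $e^K$. So $\|D^j\Phi\|\le e^K$ for $j\ge1$. In particular, $g$ is bounded and Lipschitz there, uniformly in $L$.

**Lemma 6.**

*(a) The matrix $\nabla f(P_S)$ has rank $k=d-|S|$, and $\nabla f(P_S)P_S^\top=P_S^\top\nabla f(P_S)=0$. On bounded sets,*
$$\operatorname{dist}(P,\mathcal C)\le C\big(\|\nabla f(P)P^\top\|_F+\|P^\top\nabla f(P)\|_F\big).$$

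*(b) If $k\ge1$, there are analytic coordinates $(x,Z)$ centered at $P_S$, with $Z\in\mathbb R^{k\times k}$, such that $P=P_1(x)+U(x)ZV(x)^\top$. Here $P_1$ parametrizes the matrices of rank $|S|$. The columns of $U$ and $V$ are orthonormal bases of $\ker P_1^\top$ and $\ker P_1$, and $U^\top dU=V^\top dV=0$ at $x=0$. Moreover,*
$$f=f(P_S)+\tfrac12x^\top Hx+\langle R,Z\rangle+O(\|x\|^3+\|x\|\|Z\|+\|Z\|^2),$$
*where $H$ and $R$ are invertible. We have $H\succ0$ exactly when $S=\{1,\dots,|S|\}$.*

*(c) For $S=[d-1]$, write $z=Z$. The sign of $U$ can be chosen so that $z$ is $\det P$ times a positive analytic function. Then $R=r$ if $\det P^*<0$, and $R=-r$ otherwise.*

*Proof.* (a) Put $\hat Y=BPAX$, so that $\nabla f=B^\top(\hat Y-Y)(AX)^\top$. Up to fixed invertible factors, $\nabla f\,P^\top$ and $P^\top\nabla f$ are $(\hat Y-Y)\hat Y^\top$ and $\hat Y^\top(\hat Y-Y)$. This gives the first claims.

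Let $\epsilon$ be the sum of the norms of these two matrices, and rotate so that $Y$ is diagonal. Their antisymmetric parts show that $y_i\hat Y_{ji}-y_j\hat Y_{ij}$ and $y_j\hat Y_{ji}-y_i\hat Y_{ij}$ are $O(\epsilon)$. Since $y_i^2\ne y_j^2$, the off-diagonal entries of $\hat Y$ are $O(\epsilon)$. The diagonal entries then satisfy $\hat Y_{ii}(\hat Y_{ii}-y_i)=O(\epsilon)$, which proves the bound.

(b) Let $U(x)$ be the polar factor of the projection of $U(0)$ onto $\ker P_1(x)^\top$, and define $V$ likewise. Then $U(0)^\top U(x)$ is symmetric. So at $x=0$ the form $U^\top dU$ is both symmetric and antisymmetric, and it vanishes. The inverse function theorem gives the coordinates.

By (a), $\nabla f(P_S)=U(0)RV(0)^\top$ with $R$ invertible, and $f_x(0,0)=0$. To compute $H$, parametrize the matrices $\hat Y$ of rank $|S|$ by their entries outside the block $S^c\times S^c$. That block is determined by the vanishing of the Schur complement. The Hessian is the identity on the block $S\times S$. On each pair $(\hat Y_{ij},\hat Y_{ji})$ with $i\in S$ and $j\notin S$, it is
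$$\begin{pmatrix}1&-y_j/y_i\\-y_j/y_i&1\end{pmatrix}.$$
This matrix is invertible, and it is positive definite exactly when $y_j<y_i$.

(c) Up to a fixed sign, $\det P$ is $z$ times the product of the nonzero singular values of $P_1(x)$. On the segment $P_\circ+s(P^*-P_\circ)$, the determinant is $s\det P^*$, and $f$ has negative derivative at $s=0$. So $R$ and $\det P^*$ have opposite signs, and $|R|=r$. ∎

**Lemma 7** (cf. [14, 15]).

*(a) For all $i,j,l$, we have $|\sigma_i(w^l)^2-\sigma_i(w^j)^2|\le\Delta(w)$.*

*(b) If $L\Delta(w)\le\frac1{10}$ and $\sigma_d(w^1)\ge\frac12$, there is a balanced $\bar w$ with $\bar w^1=w^1$ and $|w-\bar w|\le2L\Delta(w)$. Moreover, $w\in\mathcal B_K$ for $K=3\|\Phi(w)\|$.*

*(c) Let $\bar w$ be balanced with invertible product $P$. There are orthogonal $O_l$ and a positive diagonal $\Sigma$ such that $\bar w^l=O_l\Sigma^{1/L}O_{l-1}^\top$. Consequently, $D\Phi\,D\Phi^*=\mathcal A^L_P$ at $\bar w$.*

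*Proof.* Part (a) is Weyl's inequality.

For (c), start from an SVD of $\bar w^1$ and define $O_l=\bar w^lO_{l-1}\Sigma^{-1/L}$ recursively. Balancedness makes each $O_l$ orthogonal. The formula for $D\Phi\,D\Phi^*$ follows by substitution.

For (b), write $\Delta=\Delta(w)$ and take polar decompositions $w^l=Q_lS_l$. Put $\bar S_1=S_1$, $\bar S_{l+1}=Q_l\bar S_lQ_l^\top$ and $\bar w^l=Q_l\bar S_l$. Then $\bar w$ is balanced, and $\|S_l^2-\bar S_l^2\|_F\le\Delta$ by induction. We have
$$S_l^2-\bar S_l^2=S_l(S_l-\bar S_l)+(S_l-\bar S_l)\bar S_l$$
and $\bar S_l\succeq\frac12I$. Hence $\|w^l-\bar w^l\|_F\le2\Delta$.

Let $\alpha=\|w^1\|$. Then $(\alpha+2\Delta)^L\le e^{0.4}\alpha^L\le\frac32\alpha^L$, and so
$$\alpha^L=\|\Phi(\bar w)\|\le\|\Phi(w)\|+\alpha^L/2 .$$
Thus $\|w^l\|^L\le3\|\Phi(w)\|=K$, which gives $\|w^l\|\le1+K/L$. ∎

**Lemma 8.** *Fix $\bar{\mathcal E}$. There are $K,C,c>0$, independent of $\vartheta\in(0,1]$, with the following property. Suppose that*
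$$h\le c\vartheta^2,\qquad \mathcal E_n\le\bar{\mathcal E},\qquad \Delta(v_n)+|u_n|/\vartheta\le c/L .$$
*Suppose also that $0\le\beta_i\le1-\vartheta$ and $\sigma_d(v_i^1)\ge\frac12$ for $n\le i\le t$. Put $b_t^2=(|u_t|^2+|u_{t+1}|^2)/h^2$. Then $v_t,w_t,v_{t+1}\in\mathcal B_K$, and*
$$\mathcal E_{t+1}\le\mathcal E_t-\frac{\vartheta hb_t^2}4,\qquad |g(v_t)|\le Cb_t,\qquad \Delta(v_{t+1})\le\Delta(v_n)+\frac{C|u_n|}\vartheta+\frac{Ch}{\vartheta^2L}.$$

*Proof.* We use induction on $t$. The bound $\mathcal E_t\le\bar{\mathcal E}$ controls $\Phi(v_t)$ and gives $|u_t|\le C\sqrt h$. By Lemma 7(b) and the update rule, the three points lie in a fixed $\mathcal B_K$.

Smoothness gives $\ell(v_{t+1})\le\ell(v_t)+\langle g(w_t),u_{t+1}\rangle+Ch^2b_t^2$. Substituting $hg(w_t)=\beta_tu_t-u_{t+1}$, we obtain, for any $\beta_t\in[0,1]$,
$$\mathcal E_{t+1}\le\mathcal E_t-\Big(\frac{1-\beta_t}{2h}-C\Big)\big(|u_t|^2+|u_{t+1}|^2\big).\tag{19}$$
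This proves the energy estimate. Also $|g(v_t)|\le|g(w_t)|+C|u_t|\le Cb_t$.

Let $\mathcal D$ be the symmetric bilinear map with $\mathcal D(w,w)=\big(w^l(w^l)^\top-(w^{l+1})^\top w^{l+1}\big)_{l<L}$. We measure its values by the sum of Frobenius norms. Then $\|\mathcal D(u,u')\|\le2|u||u'|/L$, and the formula for $\partial_l\ell$ gives $\mathcal D(w,g(w))=0$.

Put $m_t=\mathcal D(v_t,v_t)-\mathcal D(v_{t-1},v_{t-1})$. Expanding with (1),
$$m_{t+1}=\beta_tm_t+\beta_t\mathcal D(u_t,u_t)+2\beta_t\mathcal D(u_t,hg(w_t))+\mathcal D(u_{t+1},u_{t+1}).$$
Hence $\|m_{t+1}\|\le(1-\vartheta)\|m_t\|+Ch^2b_t^2/L$. We also have $\|m_n\|\le C|u_n|$ and $\sum_ihb_i^2\le4\bar{\mathcal E}/\vartheta$. Summing gives the bound on $\Delta(v_{t+1})$. For small $c$, this bound is at most $1/(10L)$, which closes the induction. ∎
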